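# A Singular Pairwise Rule Stabilizes Generic Phase Patterns to Any Accuracy in Fully Connected Oscillator Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A decentralized pattern generator must choose each coupling without knowing the whole pattern. We study fully connected networks of $N$ identical phase oscillators in which each static, real weight depends only on the desired phases of its two endpoints. Chen et al. showed that the rule $\cos\delta+\sin\delta$, with $\delta$ the desired phase difference, stabilizes the uniform traveling wave for $N>4$. We show that the rule $\cos\delta+K/\sin\delta$ produces a locally exponentially stable state within $2/K$ of every target whose phases are distinct modulo $\pi$, for every $N\ge3$, provided that $K\ge C_0\min\{N,\tau^{-4}\}$. Here $C_0$ is an absolute constant and $\tau$ measures the distance of the target from a collinear pattern. If each node first adds a small random offset to its desired phase, a gain depending only on the required accuracy serves any size $N\ge3$ and any target with high probability. In contrast, the best worst-case order parameter of a continuous rule, or of a measurable reciprocal rule, is $1/\sqrt2+O(N^{-2})$. No pairwise rule stabilizes all targets exactly.

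## 1 Introduction

Gaits and other collective rhythms are specified by phase relations among oscillating units. When the units interact through signed scalar weights, an isolated pair can settle only in phase or in antiphase. Every other relation has to arise from a balance among several interactions. This leads to a basic question: how accurately can that balance be arranged if each connection knows only the goals of the two nodes that it joins?

Two established approaches avoid this restriction. The first enriches the interaction with prescribed phase lags [2] or complex weights [3,4], so that each edge can enforce its own phase difference. The second keeps real weights but designs them jointly. Menara et al. [5] assign general patterns by convex optimization, and Khosravi Farsani [6] selects twisted states by mixed-integer programming. Both use the entire target. Real weights chosen pairwise appear in Hebbian and spike-timing models of phase-coded memory [7,8], where the emphasis is on retrieval in large networks.

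The closest work is the Swarm-Inspired Emergent Synchronizer (SIES) of Chen et al. [1]. Its learned signed coupling transfers empirically to new sizes and targets, with errors of a few degrees. Its theory concerns a reduced model with static pairwise weights and proves that one rule stabilizes one pattern at each size $N>4$. Stability and error bounds for other targets are left open.

Here we determine the worst-case accuracy available in that reduced model. Replacing $\sin\delta$ by $K/\sin\delta$ extends stabilization from one pattern to all patterns in general position, with an error that tends to zero uniformly as $K$ grows. The new rule is discontinuous and nonreciprocal, and a lower bound shows that both features are necessary. We know of no earlier worst-case guarantee of this kind for static real pairwise rules.

## 2 Results

Definitions and formal statements are in Methods. Proofs are in the Supplementary Information (SI).

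### 2.1 One Rule Generalizes across Targets and Scales

The rule is

$$A_K(\theta_j,\theta_l)=\cos(\theta_l-\theta_j)+\frac{K}{\sin(\theta_l-\theta_j)}.\tag{1}$$

**Generalization across targets.** For $N\ge3$ and $K\ge C_0N$, every target with phases distinct modulo $\pi$ has a stable locked state within $2/K$ at every node (Theorem 1). The decay rate is at least $1/8$. Neither bound deteriorates as target phases approach one another. The range $N\ge3$ is the largest possible.

**Generalization across scales.** Away from collinear targets, the required gain does not depend on $N$. Independent random offsets remove both this restriction and the requirement of distinct phases (Corollary 1). This covers gait patterns with repeated or antipodal phases.

**Origin of the stability.** Under the weights $1/\sin\delta$, each edge contributes exactly $1$ to the coupling sum at the target, so the target is locked. The Jacobian has off-diagonal entries proportional to $\cot(\theta_l-\theta_j)$. It belongs to Calogero's family of matrix representations of differentiation [9,10], and its eigenvalues are imaginary and independent of the target. The cosine term displaces the locked state slightly and damps every nontrivial mode.

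Ordinary matrix perturbation theory gives no uniform bounds here, because the entries are unbounded and, for even $N$, there is an extra zero eigenvalue. We instead lift the network to an evolution equation for one analytic function, in which the gaps between target phases do not enter the estimates.

### 2.2 Continuous and Reciprocal Rules Face a Sharp Barrier

For each continuous rule, and each measurable reciprocal rule, there is a set of targets of positive measure on which no stable locked state has order parameter above $1/\sqrt2+O(N^{-2})$. The Hebbian rule $\cos\delta$ attains at least $1/\sqrt2$ on almost every target (Theorem 2). Since $R_{\rm target}\ge1-\mathrm{RMSE}^2/2$, the barrier means a root-mean-square phase error above $43^\circ$ for large $N$.

The difficult targets consist of two nearly equal groups a quarter turn apart. They are far from collinear, so rule (1) handles them with a gain independent of $N$.

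### 2.3 Exact Locking of All Targets Obstructs Stability

The error in Theorem 1 cannot be reduced to zero, even by a rule tailored to $N$. Moreover, the multiples of $1/\sin\delta$ are the only rules that lock all targets in general position exactly at two different sizes, and they stabilize nothing (Theorem 3). Thus (1) is a damped version of the only size-independent exact rule.

## 3 Discussion

Pairwise information suffices to generate generic phase patterns with any prescribed accuracy, without joint optimization, phase lags or state-dependent weights. Chen et al. found in an ablation that symmetric attention performs worse [1]. Theorem 2 gives a rigorous counterpart in their reduced model. It applies to deterministic static rules, and so does not constrain the full state-dependent SIES operator.

The construction has limitations. Stability is local, and we prove no uniform bound on the basin. The graph is complete. The common frequency shifts by $K+O(1)$, and some weights are large when two target phases nearly agree modulo $\pi$. A weakly coupled implementation must therefore scale down all weights, which preserves the locked states but slows convergence. We have not computed $C_0$.

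It remains open whether one gain works, without random offsets, for nearly collinear targets of all sizes. Sparse graphs and basin estimates are further natural directions.

## 4 Methods

### 4.1 Phase Model

We use the reduced model of [1]:

$$\dot\varphi_j=\omega_0+\frac1{N-1}\sum_{l\ne j}A(\theta_j,\theta_l)\sin(\varphi_l-\varphi_j),\qquad j=1,\dots,N.\tag{2}$$

The *target* is $\theta\in(\mathbb R/2\pi\mathbb Z)^N$, and the *rule* $A$ is a real function of two angles. A target is in *general position* if its phases are distinct modulo $\pi$. Its *spread* is

$$\tau=1-\Big|\frac1N\sum_je^{2\mathrm i\theta_j}\Big|,$$

which vanishes exactly when all phases agree modulo $\pi$.

A state is *locked* if all $\dot\varphi_j$ are equal. It is *stable with rate* $\gamma>0$ if every eigenvalue of its Jacobian on $\mathbb R^N/\mathbb R\mathbf 1$ has real part at most $-\gamma$. It is *stable* if this holds for some $\gamma>0$. For $N=2$, the derivative of the phase difference is a multiple of its sine, so only the differences $0$ and $\pi$ can be stable.

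### 4.2 Construction

**Theorem 1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $N\ge3$, let $\theta$ be in general position, and let $K\ge C_0\min\{N,\tau^{-4}\}$. Then (2) with rule (1) has a locked state $\varphi$ with*

$$\max_j|\varphi_j-\theta_j|\le 2/K$$

*that is stable with rate $\gamma=\tau^2/16$. If $K\ge C_0N$, one may take $\gamma=1/8$. With an absolute implied constant,*

$$\varphi_j=\theta_j-\frac1{2K(N-2)}\sum_{l=1}^N\cos2(\theta_l-\theta_j)+O\Big(\frac1{\gamma K^2}\Big).\tag{3}$$

**Corollary 1.** *Let $0<\eta\le1$ and $K=C_0(60/\eta^2)^4$. Take any $N\ge3$ and any target. Add independent uniform offsets from $[-\eta,\eta]$ to the target phases, and apply rule (1) to the resulting phases. With probability at least $1-e^{-1/\eta^8}$, there is a locked state within $2\eta$ of the original target at every node that is stable with rate $(\eta^2/240)^2$.*

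### 4.3 Limits of Pairwise Rules

As in [1], alignment is measured up to rotation and reflection:

$$R_{\rm target}=\max(R_+,R_-),\qquad R_\pm=\Big|\frac1N\sum_je^{\mathrm i(\pm\varphi_j-\theta_j)}\Big|.$$

Let $\rho_N(A)$ be the supremum of those $r\ge0$ for which almost every target has a stable locked state with $R_{\rm target}\ge r$. Set $\rho_N(A)=0$ if there is no such $r$. Theorem 1 gives $\rho_N(A_K)\ge1-2/K^2$ for $K\ge C_0N$.

**Theorem 2.** *Let $N\ge3$. Suppose that $A$ is measurable and that $A(a,b)-A(b,a)\to0$ uniformly as $a-b\to0$. This includes all continuous rules and all measurable reciprocal (symmetric) rules. Then*

$$\rho_N(A)^2\le\frac12+\frac2{N^2}.$$

*The rule $A(a,b)=\cos(b-a)$ satisfies $\rho_N(A)^2\ge1/2$.*

**Theorem 3.** *Let $N\ge3$, and suppose that a rule $A$ makes $\varphi=\theta$ locked for every target of size $N$ in general position. Then this state is not stable for $\theta_j=\pi j/N$. If the same locking property holds at a second size $N'\ge3$, then $A(a,b)=c/\sin(b-a)$ for a constant $c$ and all $a\not\equiv b\pmod\pi$. In that case no target in general position has any stable locked state.*

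---

# Supplementary Information

Throughout Section A, the constants $C$ and those implied by $O(\cdot)$ are absolute and independent of $C_0$. We take $C_0$ sufficiently large in terms of them.

## A Proof of Theorem 1

### A.1 Basic Formulas

Put $\varepsilon=1/K$, $a(\delta)=1/\sin\delta+\varepsilon\cos\delta$ and $v_j=\varphi_j-\theta_j-\omega_0t$. In the rescaled time $Kt/(N-1)$, the model is

$$\dot v_j=f_j(v):=\sum_{l\ne j}a(\theta_l-\theta_j)\sin(\theta_l-\theta_j+v_l-v_j).$$

The points $z_j=e^{2\mathrm i\theta_j}$ are distinct. Rotate the target so that $p=\sum_jz_j$ is real and nonnegative. Then $p=N(1-\tau)$. Set

$$q=\sum_jz_j^2,\qquad b=\frac p{4(N-2)}\le\frac34,\qquad\kappa=\frac N2+2pb.$$

We distinguish two cases.

* **Case I:** $K\ge C_0N/4$. We prove the conclusions with $\gamma=1/8$. Here $\varepsilon N\le4/C_0$.
* **Case II:** $K<C_0N/4$. Then $K\ge C_0\tau^{-4}$ and $N>4\tau^{-4}$. We take $\gamma=\tau^2/16$.

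In both cases $\varepsilon/\gamma^2\le C/C_0$.

**Function space.** Let $\mathcal B$ consist of the complex power series $y=\sum_{k\ge1}y_k\xi^k$ with $\|y\|=\sum_k4^k|y_k|<\infty$. This norm is submultiplicative. We regard $\mathcal B$ as a real Banach space. Define complex-linear operators by

$$\Lambda\xi^k=\mathrm i(N-2k)\xi^k,\qquad S\xi=0,\qquad S\xi^k=\xi^{k-1}\quad(k\ge2).$$

Then $\|S\|=1/4$, and $\Lambda$, on its natural domain $\mathcal D$, generates a strongly continuous group of isometries.

We use the bounded perturbation theorem [11, Theorem III.1.3]. If $L$ generates a strongly continuous semigroup with $\|e^{tL}\|\le e^{\omega t}$ and $B$ is bounded, then $L+B$ generates one on the same domain, and $\|e^{t(L+B)}\|\le e^{(\omega+\|B\|)t}$.

**The lift.** For $\|y\|\le5$, we parametrize phase errors in Wiener–Hopf form:

$$Y(z)=1+\sum_ky_k(\varepsilon z)^k,\qquad Y^*(z)=1+\sum_k\bar y_k(\varepsilon/z)^k,\qquad V=\mathrm i(\log Y-\log Y^*).$$

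The function $V$ is real on the unit circle. On $1/3\le|z|\le3$ it is analytic and satisfies

$$V(z)=\mathrm i\varepsilon(y_1z-\bar y_1/z)+O(\varepsilon^2).\tag{A.1}$$

Let $\Pi(y)=(V(z_j))_j\in\mathbb R^N$. Writing $z=e^{2\mathrm i\vartheta}$ and $\delta_l=\theta_l-\vartheta$, define

$$F(z)=\sum_{l=1}^Na(\delta_l)\sin\big(\delta_l+V(z_l)-V(z)\big).$$

Each summand is $\pi$-periodic in $\vartheta$ and has a removable singularity at $z_l$. Thus $F$ is analytic on the same annulus and real on the unit circle.

Split its Laurent series as $F_-+F_0+F_+$, according to negative, zero and positive powers. We write $[\,\cdot\,]_+$ for the positive part of any Laurent series on $|z|=2$. Define the power series $G(y)$ by

$$G(y)(\varepsilon z)=-\mathrm iY(z)F_+(z)-2\mathrm izY'(z).\tag{A.2}$$

**Lemma 1.** *For $\|y\|\le5$,*

$$G(y)=\Lambda y+\frac p4\xi+\varepsilon Q(y)+\varepsilon^2H(y),$$

*where*

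$$Q(y)=\Big(\mathrm ipS-\frac N4\Big)(2y+y^2)+\frac{Ny_1-\bar q\bar y_1}4\,\xi-\mathrm ip(y_1+\bar y_1)y,$$

*and $H$ is a smooth map into $\mathcal B$ with $\|H\|,\|\mathrm DH\|\le CN$.*

**Proof.** Put $E_l=e^{\mathrm iV(z_l)}$. Expanding the sine in exponentials gives $2\mathrm iF=\alpha Y/Y^*-\beta Y^*/Y$, with

$$\alpha=\sum_l\Big[\frac{2\mathrm iz_l}{z_l-z}+\frac\varepsilon2\Big(1+\frac{z_l}z\Big)\Big]E_l,\qquad
\beta=\sum_l\Big[\frac{2\mathrm iz}{z_l-z}+\frac\varepsilon2\Big(1+\frac z{z_l}\Big)\Big]E_l^{-1}.$$

Since $YF_+$ has only positive powers,

$$-\mathrm iYF_+=-\tfrac12\big[(\alpha/Y^*)Y^2\big]_++\tfrac12[\beta Y^*]_++\mathrm iF_0(Y-1)+\mathrm i[YF_-]_+.\tag{A.3}$$

We estimate the four terms in $\mathcal B$, with $\xi=\varepsilon z$.

*First term.* For $|z|>1$ we have $\alpha/Y^*=\sum_{m\ge0}g_mz^{-m}$, where

$$g_0=\frac{\varepsilon N}2+O(N\varepsilon^2),\qquad g_1=-2\mathrm ip+O(N\varepsilon),\qquad|g_m|\le CN2^m.$$

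The last bound is Cauchy's estimate on $|z|=2$. The first term is therefore

$$-\frac12\sum_{m\ge0}g_m\varepsilon^mS^m(2y+y^2)=\varepsilon\Big(\mathrm ipS-\frac N4\Big)(2y+y^2)+O(N\varepsilon^2).$$

*Second term.* At infinity, $\beta$ has at most a simple pole and $Y^*=1$. By (A.1), this term equals

$$\frac\xi4\sum_l\bar z_lE_l^{-1}=\frac\xi4\big(p+\varepsilon Ny_1-\varepsilon\bar q\bar y_1\big)+O(N\varepsilon^2).$$

*Third term.* Using $\cot\delta_l=\mathrm i(z_l+z)/(z_l-z)$ and (A.1), we find on $|z|=2$ that

$$F=N-\varepsilon\sum_l\big[y_1(z_l+z)+\bar y_1(\bar z_l+z^{-1})\big]+\frac{\varepsilon p}{4\mathrm i}(z^{-1}-z)+O(N\varepsilon^2).$$

Hence the third term is $\mathrm iNy-\mathrm i\varepsilon p(y_1+\bar y_1)y+O(N\varepsilon^2)$.

*Fourth term.* By the same expansion, the coefficient $c_m$ of $z^{-m}$ in $F$ satisfies $|c_m|\le CN\varepsilon2^m$ for $m\ge1$. This term is $\mathrm i\sum_{m\ge1}c_m\varepsilon^mS^my=O(N\varepsilon^2)$.

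Finally, $\mathrm iNy-2\mathrm izY'=\Lambda y$. This proves the formula and the bound on $H$.

All these estimates remain valid when $(y_k)$ and $(\bar y_k)$ are treated as independent complex sequences of norm at most $6$. The remainder is holomorphic in that pair, so Cauchy's estimate bounds its derivative on the ball of radius $5$. ∎

**Lemma 2.** *For $y\in\mathcal D$ with $\|y\|<5$,*

$$\mathrm D\Pi(y)\,G(y)=f(\Pi(y))\pmod{\mathbb R\mathbf 1},\tag{A.4}$$

*and $\mathrm D\Pi(y)$ maps $\mathcal D$ onto $\mathbb R^N$.*

**Proof.** Let a dot denote differentiation in the direction $G(y)$. Equation (A.2) gives

$$\mathrm i\dot Y/Y=F_+-\partial_\vartheta(\mathrm i\log Y).$$

Adding the complex conjugate on the unit circle yields $\dot V=F-F_0-\partial_\vartheta V$. At $z=z_j$, the summand $l=j$ of $F$ has the value $1+\partial_\vartheta V$. Hence $\dot V(z_j)=f_j(\Pi(y))+1-F_0$, which is (A.4).

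The $j$-th component of $\mathrm D\Pi(y)u$ is $-2\Im\big(u(\varepsilon z_j)/Y(z_j)\big)$. The points $0,\varepsilon z_1,\dots,\varepsilon z_N$ are distinct, so polynomial interpolation gives surjectivity. ∎

We next construct an approximate zero of $G$. Set

$$y^0=\mathrm ib\xi+h\xi^2,\qquad h=\begin{cases}b^2/\kappa,&N=4,\\0,&N\ne4.\end{cases}$$

Then $\Lambda y^0+p\xi/4=0$. Also $\|y^0\|\le4$, since $b\le1/2$ and $h\le1/8$ when $N=4$. On the ball of radius $5$, the map $Q$ and its first two derivatives are bounded by $CN$.

**Lemma 3.** *There is a polynomial $\tilde y=y^0+O(\varepsilon)$ with $\|G(\tilde y)\|\le CN\varepsilon^2$.*

**Proof.** The polynomial $Q(y^0)$ has degree at most $2$ if $N\ne4$, and at most $4$ if $N=4$. In the latter case, its coefficient of $\xi^2$ is

$$\mathrm ip\cdot2\mathrm ibh-(2h-b^2)=b^2-\kappa h=0.$$

Thus $Q(y^0)$ never contains the mode $k=N/2$. All other modes $k\le4$ satisfy $|N-2k|\ge N/9$. Consequently $\Lambda y^1=-Q(y^0)$ has a polynomial solution with $\|y^1\|\le C$. For $\tilde y=y^0+\varepsilon y^1$, Lemma 1 gives

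$$G(\tilde y)=\varepsilon\big(Q(\tilde y)-Q(y^0)\big)+\varepsilon^2H(\tilde y)=O(N\varepsilon^2).\qquad∎$$

**Lemma 4.** *Let $L=\Lambda+\varepsilon T$, where $T=\mathrm DQ(y^0)$. For every real-linear operator $\mathcal E$ with $\|\mathcal E\|\le\varepsilon N\gamma/4$,*

$$\|e^{t(L+\mathcal E)}\|\le2e^{-\varepsilon N\gamma t}\qquad(t\ge0).$$

**Proof.** Since $y^0_1$ is imaginary, differentiation gives

$$Tu=\Big(2\mathrm ipS-\frac N2\Big)(u+y^0u)+\frac{Nu_1-\bar q\bar u_1}4\,\xi-\mathrm ip(u_1+\bar u_1)y^0.$$

Thus $T=-\Delta+B+W$, where

$$\Delta=\operatorname{diag}(\kappa/2,\kappa,\kappa,\dots),\qquad Wu=\bar u_1w,\qquad w=-\frac{\bar q}4\xi-\mathrm ipy^0,$$

and $B$ is complex-linear with zero diagonal. For $N\ne4$,

$$B\xi=-\frac{\mathrm iNb}2\xi^2,\qquad B\xi^k=2\mathrm ip\,\xi^{k-1}-\frac{\mathrm iNb}2\xi^{k+1}\quad(k\ge2).\tag{A.5}$$

For $N=4$, the additional terms in $B$ contain $h$ and strictly raise the degree. Each of $\Delta$, $B$ and $W$ has norm at most $CN$.

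Put $U=B+W$ in Case I and $U=W$ in Case II.

**(A) Damping without $U$.** We claim that

$$\|e^{t(\Lambda+\varepsilon(T-U))}\|\le e^{-2\varepsilon N\gamma t}.\tag{A.6}$$

In Case I the operator is diagonal, and $\kappa/2\ge N/4=2N\gamma$.

In Case II we have $N>4$ and $N\tau^2\ge4$. By (A.5), the weighted column sums of $\kappa I-\Delta+B$ are $\kappa/2+2Nb$ for $k=1$ and $p/2+2Nb\le4Nb$ for $k\ge2$. Moreover,

$$\frac\kappa2-2Nb=\frac{(N-p)^2-2N}{4(N-2)}\ge\frac{N\tau^2-2}4\ge\frac{N\tau^2}8=2N\gamma.$$

Therefore $\|\kappa I-\Delta+B\|\le\kappa-2N\gamma$. The bounded perturbation theorem, applied to $\Lambda-\varepsilon\kappa I$, proves (A.6).

**(B) Removal of $U$.** We solve $\Lambda X-X\Lambda=-U$. For the part $W$, take

$$u\longmapsto-\bar u_1\sum_{k:\,w_k\ne0}\frac{w_k}{2\mathrm i(N-1-k)}\xi^k.$$

Only $k=1$ occurs, together with $k=2$ when $N=4$. Since $N-1-k\ge N/4$ for these modes, this operator has norm at most $C$.

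For the part $B$ in Case I, take the matrix with zero diagonal and entries $-B_{lk}/(2\mathrm i(k-l))$. Its norm is at most $\|B\|/2$.

Thus $\|X\|\le CN$ in Case I and $\|X\|\le C$ in Case II. In both cases $\varepsilon\|X\|\le C\gamma/C_0$.

The operator $P=I+\varepsilon X$ is invertible, with $\|P\|\|P^{-1}\|\le2$. Both $P$ and $P^{-1}$ preserve $\mathcal D$, by the bounded commutator and the Neumann series. We have

$$LP=P\big(\Lambda+\varepsilon(T-U)\big)+\varepsilon^2\big(TX-X(T-U)\big).$$

Hence $P^{-1}(L+\mathcal E)P$ differs from the generator in (A.6) by an operator of norm at most

$$CN\varepsilon^2\|X\|+2\|\mathcal E\|\le\varepsilon N\gamma.$$

A second application of the bounded perturbation theorem finishes the proof. ∎

### A.2 Proof

**Existence of the locked state.** By Lemma 4, $L^{-1}=-\int_0^\infty e^{tL}\,dt$ maps $\mathcal B$ into $\mathcal D$ and has norm at most $2/(\varepsilon N\gamma)$. Write

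$$G(\tilde y+u)=G(\tilde y)+Lu+\mathcal N(u).$$

By Lemmas 1 and 3, $\mathcal N$ is defined for $\|u\|\le1/2$, with $\mathcal N(0)=0$ and

$$\|\mathrm D\mathcal N(u)\|\le CN\varepsilon(\varepsilon+\|u\|).$$

Consider the map $u\mapsto-L^{-1}\big(G(\tilde y)+\mathcal N(u)\big)$. Its value at zero has norm at most $C_1\varepsilon/\gamma$, with $C_1$ absolute. On the ball of radius $2C_1\varepsilon/\gamma$, its Lipschitz constant is at most $C\varepsilon/\gamma^2\le1/2$. It therefore has a fixed point in that ball.

We obtain $y^\dagger\in\mathcal D$ with

$$G(y^\dagger)=0,\qquad\|y^\dagger-y^0\|\le\frac{C\varepsilon}\gamma,\qquad\|\mathrm DG(y^\dagger)-L\|\le\frac{CN\varepsilon^2}\gamma\le\frac{\varepsilon N\gamma}4.$$

By (A.4), the state $v^\dagger=\Pi(y^\dagger)$ is locked.

**Stability.** Let $J=\mathrm Df(v^\dagger)$, $\Gamma=\mathrm D\Pi(y^\dagger)$ and $L^\dagger=\mathrm DG(y^\dagger)$. Differentiating (A.4) at the zero $y^\dagger$ gives $J\Gamma u=\Gamma L^\dagger u$ modulo $\mathbb R\mathbf 1$, for all $u\in\mathcal D$. Consequently,

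$$e^{tJ}\Gamma u=\Gamma e^{tL^\dagger}u\pmod{\mathbb R\mathbf 1}.$$

By Lemma 4 and the surjectivity of $\Gamma$, each solution of the linearized system on $\mathbb R^N/\mathbb R\mathbf 1$ is bounded by a constant times $e^{-\varepsilon N\gamma t}$. All eigenvalues on the quotient therefore have real part at most $-\varepsilon N\gamma$. In the original time, this bound is $-N\gamma/(N-1)\le-\gamma$.

**Accuracy.** Since $y_1^\dagger=\mathrm ib+O(\varepsilon/\gamma)$, equation (A.1) gives

$$v_j^\dagger=-2\varepsilon b\cos2\theta_j+O(\varepsilon^2/\gamma).$$

This is (3), because $p\cos2\theta_j=\sum_l\cos2(\theta_l-\theta_j)$. As $2b\le3/2$, it also gives $|v_j^\dagger|\le2\varepsilon$. ∎

## B Proof of Corollary 1

Let $\theta$ denote the perturbed target, which is almost surely in general position. Note that $2/K\le\eta$. If $N\le K/C_0$, Theorem 1 applies immediately.

Otherwise, form $m=\lfloor N/2\rfloor\ge N/3$ disjoint pairs of nodes. From $|\sin(x-x')|\le|\sin x|+|\sin x'|$ we get

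$$N\tau=2\min_\psi\sum_j\sin^2(\theta_j-\psi)\ge\sum_{k=1}^m\sin^2(\theta_{2k}-\theta_{2k-1}).$$

Each difference has distance at least $\eta/2$ from $\pi\mathbb Z$ with probability at least $1/2$, independently of the others. By Hoeffding's inequality, at least $m/4$ pairs have this property, except with probability

$$e^{-m/8}\le e^{-N/24}\le e^{-1/\eta^8}.$$

When they do, $\tau\ge\frac1{12}\sin^2(\eta/2)\ge\eta^2/60$. Hence $K\ge C_0\tau^{-4}$, and Theorem 1 gives the stated error and rate. ∎

## C Proof of Theorem 2

### C.1 Upper Bound

Fix a small $\eta>0$ and consider pairs of angles with $|b-a-\pi/2|<\eta$.

Suppose first that $A(a,b)=A(b,a)=0$ for almost all such pairs. Then a set of targets of positive measure gives a disconnected network. Its Jacobian has a kernel of dimension at least two, so $\rho_N(A)=0$.

Otherwise, the Lebesgue density theorem provides such a pair at which $(A(a,b),A(b,a))$ is approximately continuous, with value $(s,t)\ne(0,0)$. The quantity $(N-n)s+nt$ cannot vanish for two values of $n$. Choose $n\in\{\lfloor N/2\rfloor,\lfloor N/2\rfloor+1\}$ and $m=N-n\ge1$ with $ms+nt\ne0$.

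Place $n$ target phases in a short interval around $a$, and $m$ in an interval of the same length around $b$. Given $\zeta>0$, take this length below $\zeta$ and sufficiently small. By approximate continuity and a union bound, more than half of these targets, in measure, have all weights between the groups within $\zeta$ of $s$ or $t$, according to direction. By the hypothesis on $A$, opposite weights within either group differ by at most $\zeta$.

Consider any locked state for such a target, and let $\Omega$ be the common value of the coupling sums in (2). Let $u$ and $w$ be the sums of $e^{\mathrm i\varphi_j}$ over the two groups, and put $\chi=\Im(\bar uw)$. Summing the locking equations over each group gives

$$n\Omega=s\chi+O(N^2\zeta),\qquad m\Omega=-t\chi+O(N^2\zeta).$$

Thus $(ms+nt)\chi=O(N^3\zeta)$. On the other hand,

$$NR_{\rm target}\le\max_\pm|u\pm\mathrm iw|+N(\eta+\zeta)\le\sqrt{n^2+m^2+2|\chi|}+N(\eta+\zeta).$$

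Since $|n-m|\le2$, we have $n^2+m^2\le N^2/2+2$. Letting $\zeta\to0$ and then $\eta\to0$ proves the bound.

### C.2 The Hebbian Rule

Let $x_j$ and $q_j$ be the planar unit vectors with angles $\varphi_j$ and $\theta_j$. For the cosine rule, (2) in the rotating frame is, up to a positive factor, gradient ascent for

$$\Phi(\varphi)=\frac12\Big\|\sum_jx_jq_j^\top\Big\|_F^2=\frac12\sum_{j,l}\cos(\theta_l-\theta_j)\cos(\varphi_l-\varphi_j)=\frac{N^2}4(R_+^2+R_-^2).$$

Comparison with $\varphi=\theta$ shows that a global maximizer has $R_{\rm target}^2\ge1/2$. It remains to show that, for almost every target, the Hessian at a maximizer has nullity one. We may assume general position.

At a maximizer, put $M=\sum_jx_jq_j^\top$. Optimality in $x_j$ gives

$$x_j^\top Mq_j=1+x_j^\top\sum_{l\ne j}\cos(\theta_l-\theta_j)x_l\ge1.$$

The pair $(\varphi,M)$ also maximizes

$$\Psi(\varphi,M)=\sum_jx_j^\top Mq_j-\tfrac12\|M\|_F^2$$

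over all phases and real $2\times2$ matrices. Hence $x_j=Mq_j/|Mq_j|$.

**Rank one.** Here $x_j=s_je$ for a unit vector $e$ and signs $s_j$. The Hessian of $\Phi$ is minus the Laplacian with weights $s_js_l\cos(\theta_l-\theta_j)$. For each choice of signs, a principal minor of order $N-1$ is a trigonometric polynomial in $\theta$. It is nonzero when $e^{\mathrm i\theta_j}=s_j$ for all $j$, and therefore almost everywhere.

**Rank two.** Both diagonal blocks of the Hessian of $\Psi$ are invertible, so its two Schur complements have equal nullity. These are the Hessians of $\Phi$ and of $M\mapsto g(M^\top M)$, where

$$g(Z)=\sum_j\sqrt{q_j^\top Zq_j}-\tfrac12\operatorname{tr}Z.$$

On symmetric matrices, the Hessian of $g$ is

$$\dot Z\longmapsto-\frac14\sum_j\frac{(q_j^\top\dot Zq_j)^2}{|Mq_j|^3}.$$

It is negative definite, because the $q_j$ lie on at least three distinct lines. The map $M\mapsto M^\top M$ is a submersion at invertible $M$. Hence $\mathrm Dg=0$ there, and the Hessian of the composition has nullity $4-3=1$. ∎

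## D Proof of Theorem 3

Put $h(a,b)=A(a,b)\sin(b-a)$. In each formula below, the angles are distinct modulo $\pi$. Equating the frequencies of two nodes with desired phases $a$ and $b$ gives

$$h(a,b)-h(b,a)+\sum_{j=3}^N\big[h(a,\theta_j)-h(b,\theta_j)\big]=0.$$

Varying $\theta_3$ shows that $d(a,b)=h(a,x)-h(b,x)$ is independent of $x$. Therefore

$$h(a,b)-h(b,a)=-(N-2)\,d(a,b).\tag{D.1}$$

Take $\theta_j=\pi j/N$, fix one further angle $x$, and set $g_j=h(\theta_j,x)$. By (D.1) and the oddness of the cotangent, the Jacobian at the target has trace

$$-\frac1{N-1}\sum_{j\ne l}h(\theta_j,\theta_l)\cot(\theta_l-\theta_j)=-\frac{N-2}{2(N-1)}\sum_{j\ne l}(g_l-g_j)\cot\frac{\pi(l-j)}N=0.$$

The last equality holds because $\sum_{k=1}^{N-1}\cot(\pi k/N)=0$. The target is therefore not stable.

If (D.1) holds at two sizes, then $d=0$ and $h$ is symmetric. It follows that

$$h(a,b)=h(x,b)=h(b,x)=h(x',x).$$

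The same $x,x'$ can be used for any two given pairs, so $h$ is constant. The weights are then antisymmetric, and the Jacobian has trace zero at every state, as in Hanai's Liouville-type theorem [12]. No locked state is stable. ∎
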